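# Nucleation instead of splitting in the training of mean-field Restricted Boltzmann Machines on generic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Restricted Boltzmann Machine (RBM) is thought to learn clustered data through a cascade of second-order phase transitions, in which its modes split continuously. We show that in a mean-field setting this mechanism is not generic. We study the exact likelihood gradient flow of the $\{0,1\}$ Binary-Binary RBM with $k\ge2$ large blocks of exchangeable visible nodes and finitely many large groups of hidden nodes. The groups start from distinct weights, and their common initial bias avoids a countable set. For almost every data distribution we prove three results. Starting from small weights, the first transition, if there is one, is first order. As long as there are fewer than $k$ modes, none splits along a new direction. If the initial weights of the groups fill a ball densely enough, no mode splits at all, up to any prescribed time and number of modes. The first transition creates an exponential bottleneck for annealing and tempering along the training trajectory, for an open dense subset of the data that produce a transition. The proofs rest on a Gibbs phase rule for the learning dynamics.

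## 1 Introduction

An energy-based model starts its training with a single mode and must end with many. Bachtis, Biroli, Decelle and Seoane [1] proposed a description of how this happens. The growing weights act as a decreasing temperature. The model reaches a critical point, a mode splits continuously along a newly learned direction, and the process repeats. They derived this picture for two symmetric models of data and supported it numerically on real datasets. They also argued that biases should not change the universality class.

The question has practical weight. Markov chains can follow a mode that splits, but they do not find a mode that appears behind a barrier. Trajectory annealing and Parallel Trajectory Tempering [2] are motivated by the expectation that training produces transitions of the first kind.

Along a prescribed path of parameters, critical points are avoided because they have codimension two. This argument does not apply to training, because the gradient reacts to the model. The trajectory sticks to surfaces of phase coexistence, can be drawn into their singularities, and forgets part of its initial condition. Learning could therefore tune itself to criticality.

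Our main contribution is to show that this feedback does not produce continuous splitting for generic data. We prove this for block-structured Binary-Binary RBMs with a generic initial hidden bias. Theorem 1 treats the first transition, for any number of hidden groups. Theorem 2 treats the later ones, under bounds on the number of modes. It makes no assumption on the type of singularity or on the number of earlier transitions.

A Landau model shows the mechanism. Let the log-density be proportional to $-x^4/4+rx^2/2+hx$. Let $r$ increase, and let the field be learned by $\dot h=a-\langle x\rangle$, where $a$ is the mean of the data. The two modes $\pm\sqrt r$ coexist only at $h=0$. By adjusting their weights they can hold $h$ at zero only if $|a|\le\sqrt r$. Two modes born at zero distance therefore survive only if $a=0$ exactly. We show that splittings in the RBM impose exact equations of this kind, and that generic data violate them.

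## 2 Related work

The growth of the singular values of an RBM and the resulting condensation were described in [3], and interpreted as a cascade of critical points in [1]. Rigorous training dynamics are known for finitely many hidden nodes and spiked covariance data [4]. Cascades in spherical Boltzmann machines are analyzed by dynamical mean-field theory in [5]. These works do not determine the order of the transitions for general clustered data.

First-order phenomena in RBMs have been observed before. Decelle and Furtlehner [6] traced failures of training to first-order transitions in an annealing temperature, and [7] studied phase coexistence in trained machines. In rate-distortion theory, Rose [8] distinguished clusters that split from clusters that grow from zero mass. We do not claim the possibility of a first-order transition as new. Our result is that the continuous alternative is exceptional.

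Several tools are borrowed. The limiting dynamics belongs to the theory of monotone operators [9]. The relation between coexistence and dimension is the Gibbs phase rule, in a form close to the projection formula of [10]. We use o-minimal geometry [11], a transcendence theorem of Ax [12], prevalence [13], and the Taylor-series argument for universal approximation [14]. The passage from a first-order transition to slow tempering follows [15, 16]. The new steps are the dynamical phase rule (Lemma 2) and a transversality argument that works through non-smooth, non-invertible dynamics (Lemmas 3 and 4).

## 3 Definition of the model

The RBM has nodes $v_i,h_\mu\in\{0,1\}$ and energy
$$E[v,h]=-\sum_{i,\mu}v_iW_{i\mu}h_\mu-\sum_ib_iv_i-\sum_\mu c_\mu h_\mu .$$
All parameters follow the exact gradient flow of the log-likelihood, with a common learning rate.

**Block structure.** There are $k\ge2$ blocks of $N$ visible nodes and $H\ge1$ groups of $\lfloor\alpha N\rfloor$ hidden nodes. We fix $k,H,\alpha$ and let $N\to\infty$. Let $m\in[0,1]^k$ be the vector of block averages of $v$. The data are invariant under permutations inside each block, and their law of $m$ converges to a probability measure $\nu$. This includes the Mattis and two-pattern Hopfield data of [1], whenever the patterns are constant on blocks of equal size.

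Initially $W_{i\mu}=w_{aj}/N$ for $i$ in block $j$ and $\mu$ in group $a$. Block $j$ has visible bias $b_j$, and all hidden biases equal $c$. The flow preserves the block structure. We write $\theta=(w_1,\dots,w_H)\in\mathbb R^d$, where $w_a\in\mathbb R^k$ and $d=kH$.

Time $t$ is $N$ times the time of the gradient flow. On this scale $\theta$ moves at speed of order one, while the biases move at speed $O(1/N)$. We write $p^N_t$ for the Boltzmann distribution at time $t$.

**Modes.** Let $\varphi(x)=\log(1+e^x)$ and $\sigma=\varphi'$, and let $s$ be the binary entropy. Set
$$F(\theta,m)=\sum_a\varphi(w_a\cdot m+c)+\frac1\alpha\sum_j\big(b_jm_j+s(m_j)\big),\qquad \Phi(\theta)=\max_mF(\theta,m).\tag{1}$$
The *modes* are the global maximizers of $F(\theta,\cdot)$. They form a set $M(\theta)$. The *feature* of a point $m$ and the *force* of the data are
$$T(\theta,m)=\nabla_\theta F=\big(\sigma(w_a\cdot m+c)\,m\big)_{a\le H},\qquad X(\theta)=\int T(\theta,x)\,\nu(dx).$$
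The symbol $\partial_e$ denotes the derivative in $m$ along $e\in\mathbb R^k$.

**Proposition 1.** *For every $\theta$, the function $F(\theta,\cdot)$ has finitely many critical points, and $M(\theta)\subset(0,1)^k$. As $N\to\infty$, the weights converge, uniformly on bounded time intervals, to the unique solution of*
$$\dot\theta_t\in X(\theta_t)-\operatorname{conv}T(\theta_t,M(\theta_t)).\tag{2}$$
*The right derivative $\dot\theta_t$ exists for every $t$ and is right-continuous. It equals $X(\theta_t)-g_t$, where $g_t$ is the point of the convex hull nearest to $X(\theta_t)$.*

The proof is in Appendix A. We say that $I\subset M(\theta_t)$ *carries* the machine at time $t$ if $g_t\in\operatorname{conv}T(\theta_t,I)$. This means that the negative term of the gradient is an average over the modes in $I$.

**Generic data.** Call a subset of a separable Banach space *negligible* if it is covered by countably many closed sets, each of which meets all translates of some line or plane in Lebesgue-null sets. Negligible sets are meagre, and they have measure zero in the sense of [13].

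Let $D\subset[0,1]^k$ be a closed ball. Let $\nu_0$ be a probability measure that dominates $\varepsilon_0>0$ times Lebesgue measure on $D$. Put
$$\mathcal B=\Big\{f\in C(D):\int_D f=0\Big\},\qquad \nu_f=\nu_0+f\,dx\quad\text{for }\|f\|_\infty<\varepsilon_0 .$$
A property holds for *almost every* $\nu$ if, for every such $D,\nu_0,\varepsilon_0$, it fails only for a negligible set of $f$. For example, $\nu_0$ can be any clustered distribution mixed with an arbitrarily small uniform background. Such a property therefore holds on a weakly dense set of data.

**Standing assumptions.** The initial vectors $w_1,\dots,w_H$ are distinct. The bias $c$ is *admissible*, meaning that:

- **(A1)** $\sigma^{(r)}(c)\ne0$ for all $r\ge0$.
- **(A2)** For every $\theta$, distinct modes have distinct features.
- **(A3)** $\partial_eT(\theta,m)\ne0$ whenever $m\in M(\theta)$ and $0\neq e\in\ker\nabla_m^2F(\theta,m)$.

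Given $k,H,\alpha,b$, all but countably many $c$ are admissible (Lemma 1).

## 4 Theory of learning dynamics for generic data

### 4.1 Learning a second mode through a first-order transition

Suppose that initially $\alpha\sum_a|w_a|^2<16$. Then $F(\theta_t,\cdot)$ is strictly concave for small $t$, so there is a single mode.

Let $t_*$ be the supremum of the times $\tau$ such that, on $[0,\tau)$, the machine is carried by a single mode $m_t$ that moves continuously. By (A2) this path is unique. We call $t_*$ the time of the first transition.

**Theorem 1.** *Assume the standing assumptions and this bound on the initial weights. The set $\mathcal T$ of data with $t_*<\infty$ is weakly open.*

*For almost every $\nu$ in $\mathcal T$, the limit $m_*=\lim_{t\uparrow t_*}m_t$ has an open neighbourhood $O$ with the following property. There are arbitrarily short windows $[t',t'']$ around $t_*$, each with a constant $\kappa>0$, such that for all large $N$:*

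- *(a) $p_t^N(m\notin O)\le e^{-\kappa N}$ for all $t\in[t',t'+\kappa]$.*
- *(b) For all $t\in[t',t'']$, a step of alternating Gibbs sampling for $p^N_t$, started with $m\in O$, leaves $O$ with probability at most $e^{-\kappa N}$.*
- *(c) $p^N_{t_N}(m\notin O)\ge\kappa$ at some time $t_N\in(t'+\kappa,t'']$.*

*For a given window, (a)–(c) remain true, with a smaller $\kappa$, for all data in a weak neighbourhood of $\nu$. Hence a window satisfying (a)–(c) exists for an open dense subset of $\mathcal T$.*

The set $O$ does not shrink with the window. Probability mass thus appears at a fixed distance from the old mode, behind a barrier. At a second-order transition, (c) would fail for short windows. Since the last conclusion holds on an open set, it also covers data made of finitely many sharp clusters.

The proof is in Appendix F. Appendix G gives a machine for which $\mathcal T$ contains all data near a Mattis distribution. It also shows that, for $H\ge2$ and data not concentrated on a line, a machine with a single nondegenerate mode is never a local maximum of the likelihood.

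### 4.2 Learning further modes through a cascade of nucleations

We say that a mode $m\in M(\theta_\tau)$ *splits at time $\tau$ along $e$* if there are times $t_\ell\downarrow\tau$ and distinct modes $m_\ell,m'_\ell\in M(\theta_{t_\ell})$ with
$$m_\ell\to m,\qquad m'_\ell\to m,\qquad \frac{m_\ell-m'_\ell}{|m_\ell-m'_\ell|}\to e.\tag{3}$$
This includes the pitchfork bifurcations of [1] and every more degenerate way of splitting.

**Theorem 2.** *Under the standing assumptions:*

*(i) For almost every $\nu$, the following holds for all $\tau\ge0$. If there are fewer than $k$ modes throughout $[0,\tau]$, then no mode splits at time $\tau$ along a direction outside the linear span of $M(\theta_\tau)$.*

*(ii) Fix a ball $B\subset\mathbb R^k$, an integer $n$ and a time $\bar t$. There is $\delta=\delta(k,c,B,n,\bar t)>0$ with the following property. Suppose that every point of $B$ is within $\delta$ of some initial vector $w_a$. Then for almost every $\nu$ and all $\tau\le\bar t$, if there are at most $n$ modes throughout $[0,\tau]$, no mode splits at time $\tau$.*

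If the initial $w_a$ are independent Gaussian vectors with any fixed positive variance, the density hypothesis of (ii) holds with probability tending to one as $H\to\infty$.

Part (ii) describes how the number of modes grows. For $r\le n$ let
$$\tau_r=\inf\{t:|M(\theta_t)|>r\},$$
and suppose that $\tau_r\le\bar t$. Then $M(\theta_{\tau_r})$ already has more than $r$ distinct points. Otherwise (ii) would apply at $\tau_r$, and the count would stay at most $r$ a little longer. So the new mode is separated from the old ones at the very instant it appears. This is what we mean by *nucleation*.

The proof, given in Appendices C–E, has three steps.

1. Each independent coexistence condition removes one dimension from the possible velocities $\dot\theta$. Normally it also adds one dimension to the possible values of $g$, through the weight of the extra mode. A splitting imposes the condition without adding that dimension, because the two modes have equal features at birth. Hence $X=g+\dot\theta$ lies in a set of positive codimension.
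2. The data can be perturbed so as to change the force at time $\tau$ in any direction, while changing the earlier trajectory by an arbitrarily small fraction of that amount. This destroys the constraint without differentiating the flow.
3. Such perturbations exist as long as no hidden group has stopped moving. The first stop is itself a constraint of codimension two, so the same argument excludes it.

## 5 Consequences for sampling

**Corollary 1.** *Take data and a window for which (a)–(c) of Theorem 1 hold, and let $N$ be large.*

*(i) Start a population of chains in equilibrium at time $t'$. Apply Gibbs steps at any times in the window, with arbitrary reweighting, copying and deletion of chains. If the number of initial chains plus the number of steps is at most $e^{\kappa N/2}$, then with probability at least $1-e^{-\kappa N/2}$ no chain leaves $O$. The population thus misses a set of $p^N_{t_N}$-probability at least $\kappa$.*

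*(ii) Run Parallel Trajectory Tempering on a ladder of training times that ends at $t_N$ and contains a time in $[t',t'+\kappa]$. A move is a Gibbs step at one level or a Metropolis swap of neighbouring levels, in an order independent of the states. From the worst initial condition, at least $\frac\kappa4e^{\kappa N}$ moves are needed to come within total variation distance $\kappa/2$ of equilibrium.*

Every ladder from $0$ to $t_N$ with spacing less than $\kappa$ satisfies the hypothesis of (ii). Refining the ladder therefore does not remove the bottleneck.

*Proof.* Part (i) is a union bound using (a) and (b).

For (ii), let $\pi$ be the product equilibrium measure, and let level $i$ have its time in $[t',t'+\kappa]$. Let $A$ be the event that all replicas at levels $\ge i$ lie in $O$. By (c), $\pi(A)\le1-\kappa$.

Under $\pi(\cdot\mid A)$, a Gibbs step leaves $A$ with probability at most $e^{-\kappa N}$, by (b). The only swap that can leave $A$ is that of levels $i-1$ and $i$. It preserves the equilibrium law of this pair, so by (a) it leaves $A$ with conditional probability at most $2e^{-\kappa N}$.

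Every move preserves $\pi$. A chain started from $\pi(\cdot\mid A)$ therefore leaves $A$ within $q$ moves with probability at most $2qe^{-\kappa N}$. Its distance from $\pi$ is at least $\kappa-2qe^{-\kappa N}$. ∎

**Extensions and limitations.** One may ask whether faster learning of the biases restores continuous splitting. For that model we prove a statement with a generic perturbation of the objective in place of generic data.

**Proposition 2.** *Include $b$ and separate hidden biases $c_1,\dots,c_H$ in $\theta$, and keep $T=\nabla_\theta F$. In (2), replace $X$ by $X+\nabla f$. Here $f$ belongs to the Banach space of $C^2$ functions of $\theta$ that vanish at infinity together with two derivatives. For every $\nu$, every initial condition and all $f$ outside a negligible set, no mode ever splits along a direction that is not parallel to the affine hull of the current modes.*

In particular, the mode of a unimodal machine never splits in this model. The proof is at the end of Appendix E.

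Theorems 1 and 2 have the following limits.

- They concern exact gradients and finitely many blocks and groups.
- They exclude $c=0$, which violates (A1), although they allow arbitrarily small $c$.
- They do not exclude passing through a degenerate mode without splitting it.
- They give no lower bound on the size of the jump. A weak first-order transition can look critical at moderate $N$, so there is no conflict with the scaling measured in [1].

The exact computations of [1] use symmetric machines and symmetric data, and are not affected.

## 6 Conclusions

In the setting studied here, maximum likelihood can hold several modes in coexistence by adjusting their weights. It cannot do so for two modes that are just separating, unless the data satisfy an exact equation. Within the ranges of Theorems 1 and 2, generic data are therefore learned by nucleation, and the training trajectory is not by itself a safe annealing path. It remains open to treat independently initialized hidden nodes, and to decide whether changing the data during training can keep all transitions continuous.

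## A The limiting dynamics

This appendix proves Proposition 1.

**Finitely many critical points.** The entropy has infinite slope at the boundary, so the modes are interior. The critical points solve
$$\operatorname{logit}m_j=b_j+\alpha\sum_aw_{aj}n_a,\qquad\operatorname{logit}n_a=w_a\cdot m+c.\tag{4}$$
The solutions $(m,n)$ form a compact real-analytic set. If it is infinite, it contains a nonconstant analytic arc. Among the $k+H$ logits along this arc, choose a maximal family $y_1,\dots,y_r$ that is linearly independent over $\mathbb Q$ modulo constants. Then $r\ge1$.

Ax's theorem [12] states that for such germs the field $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$. By maximality, the exponential of every logit is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_r})$. Hence so are all $m_j$ and $n_a$, and by (4) so are the $y_i$. The transcendence degree is thus at most $r$, a contradiction.

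**Stability.** The function $F$ is convex in $\theta$. So $\Phi$ is convex, with subdifferential $\partial\Phi(\theta)=\operatorname{conv}T(\theta,M(\theta))$. The map $M$ has closed graph. The maps $T$ and $X$ are bounded and Lipschitz in $\theta$, uniformly in $m$ and $\nu$.

Suppose that $\theta$ solves (2) and that $\tilde\theta$ solves it with an added force $\xi(t)$. Monotonicity of $\partial\Phi$ and Gronwall's inequality give
$$|\theta_t-\tilde\theta_t|\le e^{Ct}\Big(|\theta_0-\tilde\theta_0|+\int_0^t|\xi|\Big).\tag{5}$$
This proves uniqueness, and continuity of the trajectory under weak convergence of $\nu$.

**Convergence.** At finite $N$, the velocity of $w_a$ is the data average minus the model average of $\sigma(w_a\cdot m+c+O(t/N))\,m$. The paths are thus uniformly Lipschitz. Along a subsequence they converge to a path $\theta_t$, and the measures $dt\,p_t^N(dm)$ converge to a measure $dt\,p_t(dm)$.

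Summing over the hidden nodes and applying Stirling's formula gives, uniformly on bounded time intervals,
$$p^N_t(m)\le\exp\big(\alpha N[F(\theta_t,m)-\Phi(\theta_t)+o(1)]\big).\tag{6}$$
There are only $(N+1)^k$ values of $m$. Hence, for almost every $t$,
$$\operatorname{supp}p_t\subset M(\theta_t),\qquad\dot\theta_t=X(\theta_t)-\int T(\theta_t,m)\,p_t(dm).\tag{7}$$
So the limit solves (2), and by uniqueness the whole sequence of paths converges.

**Right derivative.** Let $u(\theta)$ be the element of least norm in $X(\theta)-\partial\Phi(\theta)$. Comparing with a constant path in (5) gives
$$|\theta_{t+h}-\theta_t|\le he^{Ch}|u(\theta_t)|.$$
Every limit of the right difference quotients lies in $X(\theta_t)-\partial\Phi(\theta_t)$, by convexity and closedness of the graph. It has norm at most $|u(\theta_t)|$, so it equals $u(\theta_t)$.

Applying (5) to time shifts gives $|u(\theta_{t+h})|\le e^{Ch}|u(\theta_t)|$. The same reasoning then proves right-continuity. ∎

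We record three consequences. First, since $g_t$ is a projection,
$$\dot\theta_t\cdot\big(T(\theta_t,m)-g_t\big)\le0\qquad\text{for all }m\in M(\theta_t).\tag{8}$$

Second, by (8) the right derivative of $\Phi(\theta_t)$ is $g_t\cdot\dot\theta_t$. The limiting likelihood, up to scale and an additive constant, is $\mathcal L(\theta)=\int F(\theta,x)\nu(dx)-\Phi(\theta)\le0$. It satisfies
$$\tfrac{d}{dt}\mathcal L(\theta_t)=|\dot\theta_t|^2.\tag{9}$$

Third, by (7) all the vectors $w_a(t)$ solve the same equation
$$\dot w=\int\sigma(w\cdot x+c)\,x\;(\nu-p_t)(dx).\tag{10}$$
Its right side is bounded by $\sqrt k$ and is $k$-Lipschitz in $w$. Its flow is a homeomorphism of $\mathbb R^k$, bi-Lipschitz with constant $e^{kt}$. In particular, the $w_a(t)$ remain distinct.

## B Stratification and admissible biases

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$, which is generated by polynomials and by analytic functions restricted to compact boxes. We use the following facts [11].

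- Sets described by first-order formulas in definable sets are definable. Definable families of nonempty sets admit definable choices.
- A definable set is a finite union of connected $C^1$ submanifolds. These can be chosen so that given definable maps are $C^1$ and of constant rank on each. They can also be chosen to form a stratification: a stratum that meets the closure of a different stratum lies in that closure and has smaller dimension.
- A definable family with fibres of dimension at most $p$, over a base of dimension $q$, has dimension at most $p+q$. Finite fibres have bounded cardinality.
- For nonempty definable $Y$, $\dim(\overline Y\setminus Y)<\dim Y$.

We work in a ball $|\theta|<R$. Taking a countable union over $R$ removes this restriction from every statement below.

By (4) the modes stay in a compact subset of $(0,1)^k$, so the graph of $M$ is definable. Fix a stratification of the ball such that, on each stratum, the modes are given by a fixed number of distinct $C^1$ functions of $\theta$.

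For $I\subset M(\theta)$ put
$$L(\theta,I)=\operatorname{span}\{T(\theta,m)-T(\theta,m'):m,m'\in I\}.$$
Differentiate $F(\theta,m(\theta))=F(\theta,m'(\theta))$ along a stratum $S$, and use $\nabla_mF=0$. This shows that $L(\theta,M(\theta))$ is orthogonal to the tangent space $\operatorname{Tan}_\theta S$. We obtain the static phase rule
$$\dim S+\dim L(\theta,M(\theta))\le d\qquad(\theta\in S).\tag{11}$$

**Lemma 1.** *Given $k,H,\alpha,b$, all but countably many $c$ are admissible.*

*Proof.* Each $\sigma^{(r)}$ is analytic and not identically zero, which settles (A1). For the other two conditions we restrict $(c,\theta)$ to a bounded set and show that only finitely many $c$ fail. Write $n_a=\sigma(w_a\cdot m+c)$.

For (A2), consider the definable set of $(c,\theta,m,m')$ where $m\ne m'$ are modes with equal features. Then $n_am=n'_am'$ for all $a$. So $n_a/n'_a$ is independent of $a$ and different from $1$, and $\sum_a(n_a-n'_a)\ne0$. Along a $C^1$ curve in this set, differentiating $F(\theta,m)=F(\theta,m')$ gives
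$$\dot c\sum_a(n_a-n'_a)=0.$$
Thus $c$ is constant on each of finitely many connected manifolds covering the set.

For (A3), consider the set of $(c,\theta,m,e)$ that violate it, with $|e|=1$. We have
$$\partial_eT_a=n_ae+n_a(1-n_a)(w_a\cdot e)\,m=0\qquad\text{for all }a.\tag{12}$$
Hence $e=\lambda m$ with $\lambda\ne0$, and
$$\partial_c\partial_eF=\sum_an_a(1-n_a)(w_a\cdot e)=-\lambda\sum_an_a\ne0.$$
Differentiate $\nabla_mF=0$ along a curve in this set and take the scalar product with $e$. The terms in $\dot m$ and $\dot\theta$ vanish, so again $\dot c=0$. ∎

## C A phase rule for the learning dynamics

Consider a splitting as in (3). Choose sets $I_\ell\subset M(\theta_{t_\ell})$ that carry the machine at the times $t_\ell$. The choice $I_\ell=M(\theta_{t_\ell})$ is always allowed. Along a subsequence, the $I_\ell$ converge in Hausdorff distance to a set $I\subset M(\theta_\tau)$. We call the splitting *free* if these choices can be made so that
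$$\partial_eT(\theta_\tau,m)\notin L(\theta_\tau,I).$$

For $Z\subset\mathbb R^d\times\mathbb R^d$, let $Z_\theta$ be its fibre over $\theta$.

**Lemma 2.** *There are definable sets $Z^1,Z^2$, independent of the data, whose fibres have dimension at most $d-1$ and $d-2$ respectively, with the following property. Suppose that a free splitting occurs at time $\tau$, and let $S$ be the stratum of $\theta=\theta_\tau$. Then $X(\theta)\in Z^1_\theta$. If moreover $\dot\theta_\tau\in\operatorname{Tan}_\theta S$, then $X(\theta)\in Z^2_\theta$.*

*Proof.* Pass to a subsequence along which all $\theta_{t_\ell}$ lie in one stratum $S'$. On $S$ the modes are distinct continuous functions, so (3) forces $S'\ne S$. Hence $\dim S<\dim S'$.

The spaces $L(\theta_{t_\ell},M(\theta_{t_\ell}))$ contain vectors that converge to a basis of $L(\theta,I)$. They also contain
$$\frac{T(\theta_{t_\ell},m_\ell)-T(\theta_{t_\ell},m'_\ell)}{|m_\ell-m'_\ell|}\longrightarrow\partial_eT(\theta,m).$$
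Since the splitting is free, their dimension is eventually at least $\dim L(\theta,I)+1$. Applying (11) on $S'$ gives
$$\dim S'+\dim L(\theta,I)\le d-1,\qquad\dim S+\dim L(\theta,I)\le d-2.\tag{13}$$

By right-continuity, $g_\tau=\lim g_{t_\ell}$ belongs to $\operatorname{conv}T(\theta,I)$. This set has dimension $\dim L(\theta,I)$.

The velocity $\dot\theta_\tau$ belongs to the tangent cone $\operatorname{Cone}_\theta S'$. This is the set of limits of $(\theta_\ell-\theta)/r_\ell$ with $\theta_\ell\in S'$ and $r_\ell\downarrow0$. The set
$$Y=\{(u,r):r>0,\ \theta+ru\in S'\}$$
has dimension $\dim S'+1$, and $\operatorname{Cone}_\theta S'\times\{0\}\subset\overline Y\setminus Y$. So the cone has dimension at most $\dim S'$.

Define $Z^1_\theta$ as the union of the sets $\operatorname{conv}T(\theta,I)+\operatorname{Cone}_\theta S'$ over all $I,S'$ satisfying the first inequality in (13). Define $Z^2_\theta$ as the union of the sets $\operatorname{conv}T(\theta,I)+\operatorname{Tan}_\theta S$ over all $I$ satisfying the second. These finite unions are definable and have the required dimensions. The conclusion follows from $X(\theta)=g_\tau+\dot\theta_\tau$. ∎

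## D Perturbations of the data

For $z\in\mathcal B$ let $X_z(\theta)=\int_D T(\theta,x)z(x)\,dx$. Write $\theta^f_t$ and $X^f$ for the trajectory and the force associated with $\nu_f$. Then $X^{f'}-X^f=X_{f'-f}$.

A time $\tau$ is *exposed* for a trajectory if, for all $y\in\mathbb R^d$ and $\varepsilon>0$, there is $z\in\mathcal B$ with
$$|X_z(\theta_\tau)-y|<\varepsilon,\qquad\int_0^\tau|X_z(\theta_t)|\,dt<\varepsilon.\tag{14}$$

### D.1 Transversality at exposed times

**Lemma 3.** *Let $Z\subset\mathbb R^d\times\mathbb R^d$ be definable. Call $(f,\tau)$ bad if $\tau$ is exposed for $\theta^f$ and $(\theta^f_\tau,X^f(\theta^f_\tau))\in Z$. The set of $f$ that occur in bad pairs is negligible in each of the following cases.*

- *(a) The fibres of $Z$ have dimension at most $d-2$.*
- *(b) The fibres have dimension at most $d-1$, and we count only pairs for which $\theta^f_\tau$ lies on a given $C^1$ submanifold $S$ and $\dot\theta^f_\tau$ is not tangent to $S$.*
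- *(c) The fibres have dimension at most $d-1$, and $\tau$ is fixed.*

*Proof.* By decomposing $Z$, we may assume that it is a $C^1$ submanifold on which the projection to $\theta$ has constant rank. In case (b), each bad pair has a rational $\gamma>0$ with
$$\operatorname{dist}(\theta^f_t,S)\ge\gamma(t-\tau)\qquad\text{for }\tau\le t\le\tau+\gamma.\tag{15}$$
We treat each $\gamma$ separately. The space $\mathcal B\times\mathbb R$ is separable. It therefore suffices to treat the bad pairs in some neighbourhood of a given bad pair $(f_0,\tau_0)$.

*The local geometry of $Z$.* At the point of $Z$ given by $(f_0,\tau_0)$, let $V$ be the space of $y$ such that $(0,y)$ is tangent to $Z$. Its codimension is at least $r$, where $r=2$ in case (a) and $r=1$ otherwise. Let $Q$ be the orthogonal projection onto $V^\perp$.

Tangent vectors $(u,y)$ satisfy $|Qy|\le C|u|$. Short chords of a $C^1$ manifold are nearly tangent. So any two points $(\theta,X)$ and $(\theta',X')$ of $Z$ near the base point satisfy
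$$|Q(X'-X)|\le C|\theta'-\theta|+\tfrac12|X'-X|.\tag{16}$$

*The perturbations.* Choose orthonormal $y_1,\dots,y_r\in V^\perp$. For a small $\varepsilon$, choose corresponding $z_1,\dots,z_r$ as in (14). All constants $C$ below are independent of $\varepsilon$.

By continuity there is a neighbourhood of $(f_0,\tau_0)$, contained in $|\tau-\tau_0|<\eta$ for some small $\eta$, on which (16) applies and
$$|X_{z_i}(\theta^f_\tau)-y_i|<\varepsilon,\qquad\int_0^{\tau_0+\eta}|X_{z_i}(\theta^f_t)|\,dt<\varepsilon .$$
We take $\eta<1$, and also $2\eta<\gamma$ in case (b).

Let $(f,\tau)$ and $(f',\tau')$ be bad pairs in this neighbourhood. Write
$$f'-f=\sum_i\lambda_iz_i+\rho$$
in any way, with $\lambda\in\mathbb R^r$ and $\rho\in\mathcal B$. The path $\theta^f$ solves the equation for $f'$ with the added force $-X_{f'-f}(\theta^f_t)$. Thus (5) gives
$$\sup_{t\le\tau_0+\eta}|\theta^{f'}_t-\theta^f_t|\le C(\varepsilon|\lambda|+\|\rho\|).\tag{17}$$

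Put $\Delta=\varepsilon|\lambda|+\|\rho\|+|\tau-\tau'|$. The two corresponding points of $Z$ satisfy
$$|\theta'-\theta|\le C\Delta,\qquad\Big|X'-X-\sum_i\lambda_iy_i\Big|\le C\Delta.$$
Inserting these bounds in (16) yields
$$|\lambda|\le C\big(\varepsilon|\lambda|+\|\rho\|+|\tau-\tau'|\big).\tag{18}$$

*Case (a).* For small $\varepsilon$, (18) becomes $|\lambda|\le C(\|\rho\|+|\tau-\tau'|)$. This inequality passes to the closure of the set of bad pairs in the neighbourhood. The projection of that closure to $\mathcal B$ is closed, because $\tau$ is bounded.

On a translate of the plane spanned by $z_1,z_2$, we may take $\rho=0$. The inequality then says that $f$ is a Lipschitz function of the real number $\tau$. A Lipschitz image of a subset of $\mathbb R$ has zero area.

*Cases (b) and (c).* In case (b), suppose that $\tau\le\tau'$. Since $\theta^{f'}_{\tau'}\in S$, (15) and (17) give
$$\gamma|\tau-\tau'|\le|\theta^f_{\tau'}-\theta^{f'}_{\tau'}|\le C(\varepsilon|\lambda|+\|\rho\|).$$
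The other ordering is symmetric. In case (c), $\tau=\tau'$.

In both cases (18) gives $|\lambda|\le C\|\rho\|$ for small $\varepsilon$. The closure of the set of these $f$ therefore meets each line parallel to $z_1$ at most once. ∎

Apply case (a) to $Z^2$, and case (b) to $Z^1$ and each stratum. With Lemma 2, this gives:

**Corollary 2.** *For almost every $\nu$, no free splitting occurs at an exposed time.*

### D.2 Which times are exposed

Let $E_a\subset\mathbb R^d$ be the $k$-dimensional coordinate space of group $a$. Call a time $t$ *unsaturated* if some carrying set $I$ satisfies
$$\dim\big(L(\theta_t,I)\cap E_a\big)\le k-2\qquad\text{for all }a.\tag{19}$$
This holds whenever fewer than $k$ modes carry the machine.

**Lemma 4.** *For almost every $\nu$ and all $\tau$, if every time in $[0,\tau)$ is unsaturated, then $\tau$ is exposed.*

*Proof.* *Step 1: the data can approximate any potential acting on the hidden groups.* The $a$-th component of $X_z(\theta)$ is $U_z(w_a)$, where
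$$U_z(w)=\int_D\sigma(w\cdot x+c)\,x\,z(x)\,dx .$$
We claim that on any compact ball the fields $U_z$, $z\in\mathcal B$, uniformly approximate the gradient of any smooth function.

Let $\mu$ be a vector measure on the ball that annihilates every $U_z$. The analytic function
$$x\mapsto\int\sigma(w\cdot x+c)\,x\cdot\mu(dw)$$
is then constant on $D$, and hence on $\mathbb R^k$. It vanishes at $x=0$. Its Taylor expansion and (A1) give
$$\int(w\cdot x)^r\,x\cdot\mu(dw)=0\qquad\text{for all }x\in\mathbb R^k,\ r\ge0.$$
So $\mu$ annihilates $\nabla_w(w\cdot x)^{r+1}$. Powers of linear forms span the polynomials, which are dense in $C^1$. Thus $\mu$ annihilates all smooth gradients, and the claim follows from the Hahn–Banach theorem.

*Step 2: times are exposed until some group stops.* Let $\tau_0$ be the infimum of the times at which $\dot w_a=0$ for some $a$. If it is finite, it is attained, by right-continuity.

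Let $\tau\le\tau_0$ be finite. A Lipschitz path has zero derivative almost everywhere on each of its level sets. Hence the set of $t<\tau$ at which some $w_a(t)$ equals some $w_{a'}(\tau)$ is null.

Given $y=(y_a)$, choose a smooth function whose gradient at $w_a(\tau)$ is $y_a$. Since these points are distinct, we can support it in balls of radius $\rho$ around them, with gradient bounded independently of $\rho$. As $\rho\to0$, the time integral of the norm of its gradient along each path $w_a(t)$, $t\le\tau$, tends to zero by dominated convergence. Step 1 then gives (14). So $\tau$ is exposed.

*Step 3: generically, no group stops first at an unsaturated time.* Suppose that $\tau_0$ is finite and unsaturated, with $\dot w_a(\tau_0)=0$. Shrink the set $I$ in (19) to a minimal carrying set, and write $L=L(\theta_{\tau_0},I)$.

Then $g_{\tau_0}$ is a convex combination of the features of $I$ with positive weights. By (8), $\dot\theta_{\tau_0}\perp L$. Also $\dot\theta_{\tau_0}\perp E_a$. Therefore
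$$X(\theta_{\tau_0})\in\operatorname{conv}T(\theta_{\tau_0},I)+(L+E_a)^\perp .$$
The right side has dimension at most $d-k+\dim(L\cap E_a)\le d-2$. Take the union of these sets over $a$ and over the $I$ satisfying (19). This defines a definable set $Z$ independent of the data.

Since $\tau_0$ is exposed, Lemma 3(a) excludes this event for almost every $\nu$. For such $\nu$, the hypothesis of the lemma forces $\tau\le\tau_0$, and Step 2 applies. ∎

## E Absence of splitting

**Proof of Theorem 2(i).** Every time up to $\tau$ is unsaturated, so $\tau$ is exposed by Lemma 4.

Each component $a$ of a vector in $L(\theta_\tau,M(\theta_\tau))$ lies in $\operatorname{span}M(\theta_\tau)$. By the formula for $\partial_eT_a$ in (12), that vector equals $n_ae$ modulo this span, with $n_a>0$. A splitting along $e\notin\operatorname{span}M(\theta_\tau)$ is therefore free. Corollary 2 excludes it. ∎

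**Proof of Theorem 2(ii).** Take distinct $m_1,\dots,m_r\in(0,1)^k$ with $r\le n$, and a unit vector $(\lambda,e)\in\mathbb R^r\times\mathbb R^k$. Define
$$\Lambda[P]=\sum_i\lambda_iP(m_i)+\partial_eP(m_1),\qquad R(w)=\Lambda\big[x\mapsto\sigma(w\cdot x+c)\,x\big].$$

The analytic map $R$ is not identically zero. Otherwise its Taylor expansion and (A1) would show that $\Lambda$ annihilates all polynomials vanishing at $0$. Interpolation at the distinct points $0,m_1,\dots,m_r$ would then give $(\lambda,e)=0$. Within a fixed bounded region, the zero sets of the maps $R$ thus form a definable family of sets of dimension at most $k-1$.

Fix a radius $\rho'>0$. We claim that for some $\delta'>0$, none of these zero sets is $\delta'$-dense in a ball of radius $\rho'$ in that region. Otherwise definable choice gives such a zero set $Y_\eta$ for each $\eta\in(0,1)$ in place of $\delta'$. The set
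$$Y=\{(w,\eta):w\in Y_\eta\}$$
has dimension at most $k$. But $\overline Y\setminus Y$ contains a $k$-dimensional ball at $\eta=0$. This is impossible, which proves the claim.

Let $\rho$ be the radius of $B$ and take $\rho'=\rho e^{-k\bar t}$. Take for the region the $(1+\sqrt k\,\bar t)$-neighbourhood of $B$. For small $\delta$, the initial vectors remain $4\delta$-dense in $B$ after any one of them is removed. By (10), their images at any time $t\le\bar t$ are $4\delta e^{k\bar t}$-dense in a ball of radius $\rho'$.

Choose $\delta$ so that $4\delta e^{k\bar t}<\delta'$. Then each map $R$ is nonzero at two or more of the points $w_a(t)$.

Now suppose that $|M(\theta_t)|\le n$, and take the $m_i$ to be the modes. Using $e=0$ gives $L(\theta_t,M(\theta_t))\cap E_a=\{0\}$ for every $a$, so $t$ is unsaturated. Using $e\ne0$ gives $\partial_eT(\theta_t,m)\notin L(\theta_t,M(\theta_t))$ for every mode $m$, so every splitting at time $t$ is free. Lemma 4 and Corollary 2 finish the proof. ∎

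**Proof of Proposition 2.** The function $F$ is still convex in $\theta$, and $T$ is bounded and Lipschitz in $\theta$. The inclusion is a Lipschitz perturbation of a maximal monotone one, so it has a unique solution [9]. The proofs of finiteness, (5), right-continuity, (9), (11) and Lemmas 2 and 3 are unchanged. We use $X_z=\nabla z$, and replace $\mathcal L$ by $\mathcal L+f$.

The feature $T$ now has the component $m/\alpha$. So a splitting in a direction not parallel to the affine hull of the modes is free.

It remains to show that a splitting time $\tau$ is exposed. If $\theta_t=\theta_\tau$ for some $t<\tau$, then by (9) the trajectory is stationary on $[t,\tau]$. By uniqueness it is stationary forever, and nothing splits. Hence $\theta_t\ne\theta_\tau$ for all $t<\tau$. A smooth function supported near $\theta_\tau$, chosen as in Step 2 of Lemma 4, then gives (14). ∎

## F The first transition

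This appendix proves Theorem 1.

**The set $\mathcal T$ is open.** Let $\nu_\ell\to\nu$ with $t_*(\nu_\ell)=\infty$, and let $m^\ell_t$ be the carrying paths. Fix a time $t$ and small disjoint balls around the points of $M(\theta_t)$. For large $\ell$ and nearby times, all modes lie in these balls. By continuity, each path $m^\ell$ stays in one of them.

Hence the paths are equicontinuous. A limit of them is a continuous path of modes satisfying $\dot\theta_t=X(\theta_t)-T(\theta_t,m_t)$. So $t_*(\nu)=\infty$.

The same argument with disjoint balls shows that $m_*=\lim_{t\uparrow t_*}m_t$ exists when $t_*<\infty$.

All times before $t_*$ are unsaturated. By Lemma 4, for almost every $\nu$ all times up to and including $t_*$ are exposed.

**The set $O$ and property (b).** Define the mean-field Gibbs map
$$G_\theta(m)_j=\sigma\Big(b_j+\alpha\sum_aw_{aj}\,\sigma(w_a\cdot m+c)\Big).$$
It is obtained by maximizing
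$$\Psi(m,n)=\sum_a\big(n_a(w_a\cdot m+c)+s(n_a)\big)+\frac1\alpha\sum_j\big(b_jm_j+s(m_j)\big)$$
first in $n$ and then in $m$. We have $F=\max_n\Psi$, and $\Psi$ is strictly concave in $m$. So $F(\theta,G_\theta(m))>F(\theta,m)$ unless $m$ is a critical point.

Put $\theta_*=\theta_{t_*}$. Choose a closed ball $B_*\subset(0,1)^k$ around $m_*$ containing no other critical point. Set
$$O=\{m\in B_*:F(\theta_*,m)>\Phi(\theta_*)-\eta\}.$$
For small $\eta$, both $\overline O$ and $G_{\theta_*}(\overline O)$ lie in the interior of $B_*$. The strict increase of $F$ gives $G_{\theta_*}(\overline O)\subset O$.

By compactness, $G_\theta(\overline O)$ stays a fixed distance from the complement of $O$ for all $\theta$ near $\theta_*$. By Hoeffding's inequality, applied to each layer, a Gibbs step deviates from $G_\theta$ by a fixed amount with exponentially small probability. This proves (b) for every sufficiently short window.

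**Property (a).** For distinct modes $m,m'$, the equation
$$\big(X-T(\theta,m)\big)\cdot\big(T(\theta,m')-T(\theta,m)\big)=0$$
defines a hyperplane in $X$, by (A2). By Lemma 3(c), for almost every $\nu$ no such equation holds at a rational time $q<t_*$.

Choose such a $q$ close to $t_*$, with $m_q\in O$. Then (8) is strict for all modes $m'\ne m_q$. Uniformly for $x$ close to such an $m'$, and for small $h>0$,
$$F(\theta_{q+h},x)\le\Phi(\theta_q)+h\,\dot\theta_q\cdot T(\theta_q,x)+o(h)<F(\theta_{q+h},m_q).$$
So for all small $h>0$, every mode of $\theta_{q+h}$ lies in $O$.

Take a compact interval $[t',t'+\kappa]$ of such times, before $t_*$. On it, $\Phi-F$ is bounded below by a positive constant outside $O$. After decreasing $\kappa$, (6) gives (a).

**Property (c).** Fix any $t''>t_*$. We claim that no family $p_t$ satisfying (7) is supported in $\overline O$ for almost all $t\in[t_*,t'']$.

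Suppose that one is. Then $J_t=M(\theta_t)\cap\overline O$ carries the machine for almost all these times. By right-continuity of $g_t$, it does so for all $t\in[t_*,t'')$. Note that $J_{t_*}=\{m_*\}$. There are two cases.

- The set $J_t$ is a single point for all $t$ slightly larger than $t_*$. Since $M$ has closed graph, this point moves continuously. It extends the carrying path beyond $t_*$, contradicting the definition of $t_*$.
- There are times $t_\ell\downarrow t_*$ at which $J_{t_\ell}$ has at least two points. Then $m_*$ splits along some $e$. Both points are critical, so $e\in\ker\nabla_m^2F(\theta_*,m_*)$. Taking $I_\ell=J_{t_\ell}$ gives $I=\{m_*\}$ and $L(\theta_*,I)=\{0\}$. By (A3) the splitting is free, contradicting Corollary 2.

This proves the claim.

It follows that there are $\kappa>0$ and a weak neighbourhood of $\nu$ such that, for all data in it, every family satisfying (7) obeys
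$$\int_{t_*}^{t''}p_t\big([0,1]^k\setminus\overline O\big)\,dt\ge2\kappa .\tag{20}$$
Here $t_*$ remains the transition time of $\nu$. Indeed, otherwise we could take data converging to $\nu$ along which the integral tends to zero. By (5) and the closed graph of $M$, a weak limit of the corresponding families would contradict the claim.

Every subsequential limit of $dt\,p^N_t$ satisfies (7), and the set in (20) is open. So the corresponding integral for $p_t^N$ is at least $\kappa$ for large $N$. For a window of length at most one, this gives (c).

**Persistence.** Property (c) has just been proved on a neighbourhood of $\nu$. Properties (a) and (b) follow from strict inequalities on compact sets, so they persist by (5). Finally, a property of almost every $\nu$ holds on a weakly dense set, and $\mathcal T$ is open. This gives the open dense subset of $\mathcal T$. ∎

## G Occurrence of transitions

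**A single nondegenerate mode is never optimal.** Let $H\ge2$, and suppose that $\nu$ is not concentrated on a line through the origin. Let $\theta$ have a single mode $m$, with negative definite Hessian.

Choose $\beta\perp m$ such that $\beta\cdot x$ is not zero $\nu$-almost surely. Move $w_1$ by $\lambda n_2\beta$ and $w_2$ by $-\lambda n_1\beta$, where $n_a=\sigma(w_a\cdot m+c)$. This preserves (4) and the value $F(\theta,m)$. So $\Phi$ is constant for small $\lambda$. The data term of $\mathcal L$ is strictly convex in $\lambda$. Hence $\theta$ is not a local maximum of $\mathcal L$.

**A transition in finite time.** Take $k=H=2$, $\alpha\le1$, $b_1=b_2=b>0$, and an admissible $c<0$. Let
$$\nu=\tfrac12\big(\delta_{(1,0)}+\delta_{(0,1)}\big)$$
be the zero-temperature Mattis distribution. Start from small weights $w_1=(x,y)$ and $w_2=(y,x)$ with $x>y$. By symmetry and uniqueness, this form is preserved.

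Suppose that $t_*=\infty$. The mirror image of the carrying mode also carries the machine. By (A2), $m_t=(\mu,\mu)$ for some $\mu=\mu(t)$. Therefore
$$\dot x=\tfrac12\sigma(x+c)-\mu\,\sigma\big(\mu(x+y)+c\big),\qquad\dot y=\tfrac12\sigma(y+c)-\mu\,\sigma\big(\mu(x+y)+c\big).$$

The difference $x-y$ increases. By (9) and $\mathcal L\le0$, the velocity tends to zero along a sequence of times. Along it, $\sigma(x+c)-\sigma(y+c)\to0$. So along a subsequence, $x$ and $y$ both tend to $+\infty$ or both tend to $-\infty$.

In the first case, (4) gives $\mu\to1$. Then $\dot x\to-\frac12$, a contradiction.

For the second case put $K=-(x+y)$. The number $\mu$ maximizes
$$\varphi(c-\mu K)+\alpha^{-1}\big(b\mu+s(\mu)\big).$$
Since $\varphi(c)<\varphi(b)/\alpha$, we have $\mu\to\sigma(b)>\frac12$ as $K\to\infty$. Thus, whenever $K$ is large,
$$\dot x+\dot y\ge\tfrac12\sigma(c-K/2)-2\sigma(c-\mu K)>0.$$
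So $K$ stays bounded above, again a contradiction.

Hence $t_*<\infty$. Since $\mathcal T$ is open, Theorem 1 gives a first-order transition for almost every data distribution near this one. ∎
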